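# How Many Graphs Does Feature Learning Need? A Fourth-Moment Statistical Query Barrier for Graph Convolutions of Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen et al. (2026) diagnose feature learning in graph neural networks (GNNs) by kernel-target alignment (KTA). They find that graph inputs make alignment harder to obtain, and that small initialization, positional encodings and attention help. We bound how far such remedies can go in a teacher model. Node features are Gaussian in dimension $d$ and independent of the graph. A noisy real label is produced by nonnegative linear propagation, one polynomial neuron of lowest Hermite degree $k\ge3$, and normalized sum pooling.

For every distribution of graphs and every propagation depth, we give an explicit *effective number of nodes* $n_{\rm eff}$ and set $N^*=\min\{d\,n_{\rm eff},d^{k/2}\}$. Below sample size $N^*$, up to logarithms, no learner making polynomially many statistical queries improves on the KTA of an untrained wide network by more than a constant factor. For Hermite activations, and more generally under a no-cancellation condition, a polynomial-time algorithm reaches nearly maximal KTA from $\tilde O(N^*)$ graphs. For a Hermite activation, $1/n_{\rm eff}$ is within constant factors of the fourth cumulant of the label, so the label distribution determines the threshold on every graph family.

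## 1. Introduction

Graph foundation models depend on representations that are learned from data. Wen et al. (2026) proposed to detect such learning by varying the initialization scale and measuring KTA on test graphs. In their experiments, presenting data as graphs hinders feature learning, while positional encodings and attention promote it. They also prove that a sum-pooled graph convolutional network (GCN) with small initialization learns a planted signal. That signal is visible in the class means, and the sample requirement of their guarantee decreases as the graphs grow.

However, the standard examples in which feature learning outperforms kernels involve signals that appear only in higher moments. On vector data, a polynomial of one Gaussian direction can still be learned from $\tilde O(d)$ samples, because a nonlinear transformation of the label moves the signal into the first two moments (Chen & Meka, 2020; Damian et al., 2024). On graphs the label is seen only after pooling, and propagation makes the pooled terms dependent. We therefore ask: *(1) How many graphs are needed before any architecture can raise its KTA? (2) Which property of the graphs sets this number? (3) Is it visible in the labels?*

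We answer these questions for Gaussian node features that are independent of the graph, using statistical queries as the model of efficient training. Our contributions are:

- **New lower bound.** Consider any polynomial teacher with one signal direction, Gaussian label noise and no Hermite components below degree $k$. The signal that any label transformation can move to lower degrees is bounded by the fluctuations of the teacher's gradient. The bound needs no independence between the pooled terms, and it limits KTA for all architectures and initialization scales.
- **Matching threshold on all graphs.** For GCN teachers with nonnegative propagation and no cancellation in the activation, a polynomial-time algorithm matches this bound up to logarithms. For Hermite activations the threshold is $\min\{d/\kappa,d^{k/2}\}$, where $\kappa$ is the label's fourth cumulant.
- **New insights.** In this model, bounded-degree graphs become harder as they grow. Density and propagation depth reduce the cost, at rates that we compute for block models and grids.

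## 2. Preliminaries

### 2.1. Notations

A graph $G$ has $n_G$ nodes and feature matrix $\mathbf X\in\mathbb R^{n_G\times d}$. We write $\mathbf R^{\circ j}$ for an entrywise power and $h_j$ for the orthonormal Hermite polynomials. For a function of a standard Gaussian vector, $J_\ell$ is the projection onto Hermite degree $\ell$.

Constants $c,C>0$, including those in $\asymp$, depend only on the polynomial degree, the activation and the noise level. They never depend on $d$ or on the graphs, except through the fixed parameters in Section 5.

### 2.2. Graph Convolution and Pooling

A *propagation matrix* $\mathbf P_G$ is an entrywise nonnegative $n_G\times n_G$ matrix whose rows $\mathbf p_a$ have unit Euclidean norm. Examples are any power of the random-walk matrix, or personalized PageRank, with the rows rescaled. Put $\mathbf R=\mathbf P_G\mathbf P_G^\top$. This is a correlation matrix with entries in $[0,1]$.

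For an activation $g=\sum_{j\ge1}c_jh_j$, the *GCN teacher* is

$$F_G(\mathbf z)=V^{-1/2}\sum_a g(\langle\mathbf p_a,\mathbf z\rangle),\qquad V=\sum_jc_j^2\,\mathbf 1^\top\mathbf R^{\circ j}\mathbf 1. \tag{1}$$

The factor $V^{-1/2}$ gives it unit variance for standard Gaussian $\mathbf z$.

### 2.3. Feature Learning

**Alignment.** A representation $Z(G,\mathbf X)$ is a square-integrable map into a Hilbert space. We use the population form of the centered KTA of Wen et al.:

$$\mathrm{KTA}(Z)=\frac{\|\mathrm{Cov}(Z,y)\|^2}{\|\mathrm{Cov}(Z)\|_F\,\mathrm{Var}(y)}.$$

Constant representations have KTA zero.

**Statistical queries.** A statistical query (SQ) learner with sample size $N$ adaptively submits functions $\phi(G,\mathbf X,y)\in[0,1]$. If $\phi$ has mean $\bar\phi$, a valid answer is any number within $\max\{1/N,\sqrt{\bar\phi(1-\bar\phi)/N}\}$ of $\bar\phi$. This is the VSTAT oracle of Feldman et al. (2017).

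Each coordinate of a clipped gradient is such a query. The model thus covers any architecture, positional encoding, loss and initialization, provided gradient errors of sampling size are treated as adversarial.

## 3. Our Diagnostic: The Effective Number of Nodes

Let $k$ be the lowest degree in $g$, and let $m$ be the smallest difference between two distinct degrees that occur in $g$. With $\mathbf s=\mathbf R^{\circ k}\mathbf 1$ and $S=\mathbf 1^\top\mathbf s$, define

$$\nu_G=\frac{\operatorname{tr}[(\mathbf R\,\mathbf R^{\circ(k-1)})^2]+\mathbf s^\top\mathbf R^{\circ m}\mathbf s}{S^2},\qquad n_{\rm eff}=\frac1{\mathbb E\,\nu_G},\qquad N^*=\min\{d\,n_{\rm eff},\,d^{k/2}\}. \tag{2}$$

The second term of $\nu_G$ is omitted when $g=h_k$.

The matrix $\mathbf R\mathbf R^{\circ(k-1)}$ is a product of two positive semidefinite matrices. Its eigenvalues are therefore nonnegative, and they sum to $S$. The second term of the numerator is at most $S^2$. Hence

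$$1/n_G\le\nu_G\le2 .$$

Computing $\nu_G$ requires neither node features nor training.

## 4. Theoretical Results

### 4.1. Assumptions

**(1) Data-level.** The graph $G$ is drawn from an arbitrary distribution. Given $G$, the rows of $\mathbf X$ are independent $\mathcal N(0,\mathbf I_d)$ vectors. For an unknown unit signal $\boldsymbol\mu$,

$$y=F_G(\mathbf X\boldsymbol\mu)+\sigma\eta,$$

where $\sigma>0$ is fixed and $\eta$ is an independent standard Gaussian. The dimension $d$ exceeds a sufficiently large constant.

**(2) Teacher-level.** Each $F_G$ is a polynomial of unit variance whose Hermite components $F_{G,j}=J_jF_G$ vanish unless $k\le j\le q$. Here $3\le k\le q$ are fixed.

**(3) GCN teacher.** $F_G$ has the form (1), with $g=\sum_{j=k}^qc_jh_j$, $3\le k\le q$, $c_k>0$ and $\sum_jc_j^2=1$. This implies (2).

**(4) No cancellation.** All $c_j\ge0$. Either $g=h_k$, or $m\le2$ and $c_{k+m}>0$.

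As in Wen et al., a node carries a latent type along $\boldsymbol\mu$ and noise orthogonal to it. We depart from their model in three ways: the types are Gaussian, the edges do not depend on them, and the label is a real-valued higher-order statistic. Our results limit extensions of their theorem and do not contradict it.

### 4.2. Gradient Fluctuations Limit Feature Learning

Define

$$\tau_G^2=\sum_{i,j}\mathrm{Var}\,\langle\nabla F_{G,i},\nabla F_{G,j}\rangle,\qquad\tau^2=\mathbb E\tau_G^2,\qquad N_\tau=\min\{d/\tau^2,\,d^{k/2}\}.$$

**Theorem 4.1** (Lower bound for polynomial teachers). *Assume (1) and (2), and let $\boldsymbol\mu$ be uniform on the sphere.*

*(a) Suppose an SQ learner makes at most $Q\ge1$ queries with sample size $1\le N\le cN_\tau/\log^{k/2}(Qd)$. Then there are valid answers under which its output $Z$ satisfies*
$$\mathbb E\,\mathrm{KTA}(Z)\le Cd^{-k/2}.$$

*(b) Suppose every $F_G$ is even. Let $\mathbb P_0$ be the law under which $y$ is redrawn independently of $\mathbf X$, given $G$. Let $f$ be a function of $N$ samples that is a polynomial of degree at most $D\le d/4$ in the node features, with arbitrary dependence on graphs and labels. If $f\in L^2(\mathbb P_0)$, then*
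$$(\mathbb Ef-\mathbb E_0f)^2\le\big(e^{CND^{k/2}/N_\tau}-1\big)\mathrm{Var}_0f .$$

For GCN teachers, an untrained infinitely wide network already has KTA of order $d^{-k/2}$ (Lemma A.1). The largest possible KTA is $1/(1+\sigma^2)$.

### 4.3. The Bound Is Attained on Every Graph Distribution

**Theorem 4.2** (Threshold for GCN teachers). *Assume (1) and (3). The following hold uniformly over graph distributions and propagation matrices, with $o(1)$ referring to $d\to\infty$.*

*(a) We have $\tau^2\le C/n_{\rm eff}$. Hence Theorem 4.1 holds with $N^*$ in place of $N_\tau$.*

*(b) Assume also (4). Given $g$ and the propagation matrices, a polynomial-time algorithm uses $O(N^*\log^{q+3}d)$ labeled graphs and, with probability $1-o(1)$, outputs a one-neuron GCN with KTA at least $(1-o(1))/(1+\sigma^2)$.*

*(c) For fixed $\epsilon>0$, exhaustive search reaches KTA at least $(1-\epsilon)/(1+\sigma^2)$ from $O_\epsilon(d)$ graphs, with probability $1-o(1)$.*

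*(d) If $g=h_k$, then*
$$\frac1{n_{\rm eff}}\asymp\kappa:=\mathbb Ey^4-3(\mathbb Ey^2)^2,\qquad\text{so}\qquad N^*\asymp\min\{d/\kappa,\ d^{k/2}\}.$$

**Remark 4.3.** The algorithm's moment estimates use only $y$ and $y^2$. Under (4), no other label transformation improves the sample size by more than logarithms within the SQ model. As in Damian et al. (2024), "matching" compares an SQ lower bound with an algorithm that receives samples.

**Remark 4.4.** Typical signed activations behave in the same way. Fix a graph distribution, $q>k$ and $\delta>0$. Draw $(c_k,\dots,c_q)$ from a standard Gaussian and normalize it as in (3). With probability at least $1-\delta$, parts (a) and (b) both hold without (4), with constants depending only on $q,\sigma,\delta$ (Appendix A.5).

All proofs are in Appendix A.

## 5. Results for Graph Families

We evaluate (2) in three settings, under assumptions (1), (3) and (4). The calculations are in Appendix A.6.

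### 5.1. Impact of Graph Size

> **Key Takeaway:** On sparse graphs, the cost is set by the harmonic mean of the graph sizes.

**Corollary 5.1.** *If the degrees and the propagation radius are bounded by fixed constants, then $n_{\rm eff}\asymp1/\mathbb E[1/n_G]$.*

Vector data is the case $n_G=1$, where $N^*\asymp d$. The graph format can therefore cost a factor as large as $d^{k/2-1}$, which no choice of architecture removes in the SQ model. Changing the data does help. If a fraction $\epsilon$ of the graphs have bounded size, then $N^*=O(d/\epsilon)$.

### 5.2. Impact of Density

> **Key Takeaway:** In block models, the computational cost disappears at edge density $n^{-1/k}$.

**Corollary 5.2.** *Let $g=h_k$ and fix $\gamma>0$. Let $G$ have $n\ge2$ nodes and independent edges with probabilities in $[\gamma p,p]$, where $C_\gamma\sqrt{\log n/n}\le p\le1$. For one round of neighborhood averaging with self-loops,*
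$$n_{\rm eff}\asymp\max\{1,\ (p+np^k)^{-2}\}.$$

This is the density range assumed by Wen et al. Within it, the regimes are as follows (the first is empty when $k=3$).

| Edge density | $n_{\rm eff}$ |
|---|---|
| $p\le n^{-1/(k-1)}$ | $p^{-2}$ |
| $n^{-1/(k-1)}\le p\le n^{-1/k}$ | $n^{-2}p^{-2k}$ |
| $p\ge n^{-1/k}$ | $1$ |

At $p=n^{-1/k}$, distinct nodes have correlation of order $p=o(1)$. The cost thus vanishes well before node features oversmooth.

### 5.3. Impact of Depth

> **Key Takeaway:** On grids, $n_{\rm eff}$ counts the regions over which the teacher diffuses.

**Corollary 5.3.** *Fix $r$ and let $G$ be the torus $(\mathbb Z/M\mathbb Z)^r$, with $n=M^r$. For $L$ steps of the lazy random walk, $1\le L\le M^2$, we have $n_{\rm eff}\asymp n/L^{r/2}$.*

## 6. Related Works

**GNN Feature Learning.** Huang et al. (2025) and Wen et al. (2026) give sufficient conditions for a particular GCN to learn a signal in the class means. Kiani et al. (2024) prove lower bounds for GNNs against correlational queries. Those bounds exclude label transformations, which produce the term $d\,n_{\rm eff}$ in our threshold.

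**Feature Learning.** The lowest Hermite degree governs online SGD and correlational queries (Ben Arous et al., 2021; Damian et al., 2022). Damian et al. (2024) characterized general queries for single-index models. We use their expansion of the likelihood ratio and their application of partial traces, which go back to Hopkins et al. (2016). The multi-index theory of Damian et al. (2025) fixes the link function as $d$ grows. Our link has $n_G$ arguments, and its dependence on the graph is the quantity of interest.

The closest work is Defilippis et al. (2026). For a sum of many units with independent random directions and an even activation, they determine the threshold of approximate message passing, sending $d\to\infty$ before the number of units. The observation that summation weakens label transformations appears there. We allow arbitrary nonnegative overlaps between units that share a direction, take no ordered limits, and bound all SQ learners. Tsiolis et al. (2025) find a related competition between $y$ and $y^2$ for specific SGD variants. Oko et al. (2024) construct polynomials whose powers have vanishing low Hermite coefficients, the kind of cancellation that (4) excludes.

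**Fourth-Moment Theorems.** A Gaussian polynomial of one Hermite degree is nearly normal when its fourth cumulant is small (Nualart & Peccati, 2005). Gradient variances are the standard tool in this theory (Nourdin & Peccati, 2012; Ledoux, 2012), and Nourdin & Rosiński (2014) study the associated asymptotic independence. Lemma A.3 builds on these ideas. It bounds the squared norm of the posterior's low-degree components linearly in the fourth cumulant, uniformly in dimension. To our knowledge this estimate is new, and the linear rate is what makes the threshold tight.

## 7. Conclusion

For Gaussian GCN teachers without cancellation, one spectral quantity of the graphs sets the sample size at which SQ learners can begin to gain alignment. For Hermite activations it can be read from the label's fourth cumulant. Our lower bound does not literally cover SGD on a finite sample, and our matching algorithm is spectral. Homophilous edges, which reveal the signal without labels, and tightness under signed propagation are outside our analysis.

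## A. Proofs

Appendix A.1 collects standard facts. Appendix A.2 bounds the Hermite components of the posterior, and A.3 turns these bounds into Theorem 4.1. Appendices A.4 and A.5 prove Theorem 4.2, and A.6 proves the corollaries.

### A.1. Preliminary Lemmas

The first four facts are in Janson (1997) and Nourdin & Peccati (2012).

**(F1) Hypercontractivity.** A Gaussian polynomial $H$ of degree at most $j$ satisfies $\|H\|_r\le(r-1)^{j/2}\|H\|_2$ for $r\ge2$. For $f\in L^2$ and $0<\rho<1$, $\sum_\ell\rho^\ell\|J_\ell f\|_2^2\le\|f\|_{1+\rho}^2$.

**(F2) Mehler's formula.** For $\rho$-correlated standard Gaussian vectors, $\mathbb Ef(\mathbf z)f(\mathbf z')=\sum_\ell\rho^\ell\|J_\ell f\|_2^2$. In one dimension, $\mathbb Eh_i(z)h_j(z')=\rho^j\mathbb 1_{i=j}$.

**(F3) Product formula.** Let $I_j$ be the multiple Wiener integral. Thus $I_j(\mathbf p^{\otimes j})=\sqrt{j!}\,h_j(\langle\mathbf p,\mathbf z\rangle)$ for unit $\mathbf p$, and $\|I_j(f)\|_2^2\le j!\|f\|^2$, with equality for symmetric $f$. For symmetric tensors $f,f'$, with $\otimes_r$ denoting contraction of $r$ indices,
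$$\langle\nabla I_i(f),\nabla I_j(f')\rangle=\sum_{r=1}^{\min(i,j)}r\,r!\binom ir\binom jr I_{i+j-2r}(f\otimes_rf').$$

**(F4) Fourth cumulant.** If $F=J_kF$ has unit variance and $k\ge2$, then $\mathbb EF^4-3\asymp\mathrm{Var}\|\nabla F\|^2$, with constants depending only on $k$ (Nourdin & Peccati, 2012, Lemma 5.2.4).

**(F5) Matrix sums** (Tropp, 2016). Independent centered symmetric $d\times d$ matrices $\mathbf Y_i$ satisfy
$$\mathbb E\Big\|\sum_i\mathbf Y_i\Big\|\le C\sqrt{\log d}\,\Big\|\sum_i\mathbb E\mathbf Y_i^2\Big\|^{1/2}+C\log d\,\big(\mathbb E\max_i\|\mathbf Y_i\|^2\big)^{1/2}.$$

**(F6) The sphere.** A coordinate $\rho$ of a uniform unit vector has density at most $C\sqrt d(1-\rho^2)^{(d-3)/2}$. It satisfies $\|\rho\|_r\le C\sqrt{r/d}$ for $r\ge1$, and $0\le\mathbb E\rho^j\le(j/d)^{j/2}$ for integers $j\ge1$.

For a unit vector $\mathbf u$, put $f_{\mathbf u}(G,\mathbf X)=F_G(\mathbf X\mathbf u)$. By (F2),

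$$\mathbb Ef_{\mathbf u}f_{\mathbf u'}=\theta(\langle\mathbf u,\mathbf u'\rangle),\qquad\theta(\rho)=\sum_{j=k}^qw_j\rho^j,\qquad\mathrm{KTA}(f_{\mathbf u})=\frac{\theta(\langle\mathbf u,\boldsymbol\mu\rangle)^2}{1+\sigma^2}, \tag{3}$$

where the weights $w_j=\mathbb E\|F_{G,j}\|_2^2$ sum to one.

**Lemma A.1.** *Every representation has KTA at most $1/(1+\sigma^2)$. A representation that does not depend on $\boldsymbol\mu$ has $\mathbb E_{\boldsymbol\mu}\mathrm{KTA}\le Cd^{-k/2}$. For GCN teachers, the untrained representation $(f_{\mathbf u})_{\mathbf u}$, valued in $L^2$ of the sphere, attains this order.*

*Proof.* The first claim follows from $\|\mathrm{Cov}(Z,f_{\boldsymbol\mu})\|^2\le\|\mathrm{Cov}Z\|_{\rm op}$.

Let $K$ be the centered kernel of $Z$, viewed in $L^2$ of two independent inputs. Then $\|K\|=\|\mathrm{Cov}Z\|_F$ and $\|\mathrm{Cov}(Z,y)\|^2=\langle K,f_{\boldsymbol\mu}\otimes f_{\boldsymbol\mu}\rangle$. With $K_0=\mathbb E_{\mathbf u}f_{\mathbf u}\otimes f_{\mathbf u}$,
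$$(1+\sigma^2)\,\mathbb E_{\boldsymbol\mu}\mathrm{KTA}=\frac{\langle K,K_0\rangle}{\|K\|}\le\|K_0\|=\big(\mathbb E\theta(\rho)^2\big)^{1/2}\le Cd^{-k/2}.$$
The untrained representation has $K=K_0$. All moments of $\rho$ are nonnegative, so $\mathbb E\theta^2\ge w_k^2\mathbb E\rho^{2k}\ge w_k^2d^{-k}$. For GCN teachers $V\le S$, so $w_k=\mathbb E[c_k^2S/V]\ge c_k^2$. ∎

### A.2. Coefficient Analysis

Fix $G$ and write $F=F_G$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. For $y\in\mathbb R$, put

$$\Phi(\mathbf z)=\varphi_{\sigma^2}(F(\mathbf z)-y),\qquad\zeta(y)=\mathbb E\Phi,\qquad\Lambda_\ell(G)=\int\frac{\|J_\ell\Phi\|_2^2}{\zeta(y)}\,dy.$$

Thus $\zeta$ is the label density, and $\Phi/\zeta$ is the posterior density of $\mathbf z$ relative to the Gaussian measure. Both $\Phi$ and $\zeta$ are positive and at most $C$.

**Lemma A.2.** *For all $\ell\ge1$, $\Lambda_\ell(G)\le C\ell^q$.*

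*Proof.* The function $\Phi/\zeta$ has mean one and is at most $C/\zeta$. Let $0<\rho<1$ and $a=(1-\rho)/(1+\rho)$. By (F1),
$$\rho^\ell\Lambda_\ell(G)\le\int\zeta\,(C/\zeta)^{2\rho/(1+\rho)}dy\le C\int\zeta^ady.$$
Write $\zeta^a=[\zeta^a(1+y^2)]\,(1+y^2)^{-1}$ and apply Hölder's inequality with exponents $1/a$ and $1/(1-a)$. This gives
$$\int\zeta^ady\le\pi\big(\mathbb E(1+y^2)^{1/a}\big)^a\le Ca^{-q}. \tag{4}$$
The last step is (F1), since the label is a Gaussian polynomial of degree at most $q$. Now take $\rho=\ell/(\ell+1)$, so that $\rho^{-\ell}\le e$ and $a=1/(2\ell+1)$. ∎

**Lemma A.3** (Main estimate). *For $1\le\ell<k$, $\Lambda_\ell(G)\le C\tau_G^2$.*

*Proof.* We run $F$ along the Ornstein–Uhlenbeck flow and return the variance it loses as label noise. The resulting likelihood then nearly follows the same flow.

*Step 1: an evolution equation.* Let $\mathcal A=\Delta-\mathbf z\cdot\nabla$, which acts as $-j$ on Hermite degree $j$. Define
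$$U_t=\sum_{j=k}^qe^{-jt}J_jF,\qquad\Gamma_t=\|\nabla U_t\|^2,\qquad v_t=\sigma^2+1-\mathbb EU_t^2\in[\sigma^2,\sigma^2+1].$$
Then $\partial_tU_t=\mathcal AU_t$ and $\dot v_t=2\mathbb E\Gamma_t$. For fixed $y$, put $\Phi_t=\varphi_{v_t}(U_t-y)$ and $\zeta_t=\mathbb E\Phi_t$, so that $\Phi_0=\Phi$ and $\zeta_0=\zeta$.

The chain rule and $\partial_v\varphi_v=\varphi_v''/2$ give
$$\partial_t\Phi_t=\varphi_{v_t}'\,\mathcal AU_t+\varphi_{v_t}''\,\mathbb E\Gamma_t,\qquad\mathcal A\Phi_t=\varphi_{v_t}'\,\mathcal AU_t+\varphi_{v_t}''\,\Gamma_t,$$
with the derivatives evaluated at $U_t-y$. Hence
$$\partial_t\Phi_t=\mathcal A\Phi_t-\Psi_t,\qquad\Psi_t=\varphi''_{v_t}(U_t-y)\,(\Gamma_t-\mathbb E\Gamma_t).$$
Let $H=J_\ell H$ have unit norm, where $0\le\ell<k$. All derivatives above have polynomial growth, so we may differentiate under the expectation and integrate by parts:
$$\frac d{dt}\big(e^{\ell t}\,\mathbb E[H\Phi_t]\big)=-e^{\ell t}\,\mathbb E[H\Psi_t]. \tag{5}$$

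*Step 2: the error term.* We have $\Gamma_t=\sum_{i,j}e^{-(i+j)t}\langle\nabla J_iF,\nabla J_jF\rangle$. By (F1), $\|\Gamma_t-\mathbb E\Gamma_t\|_{16}\le C\tau_Ge^{-2kt}$ and $\|H\|_{16}\le C$. Also, $|\varphi_v''|^{8/7}\le C\varphi_v$ uniformly for $v\in[\sigma^2,\sigma^2+1]$. Hölder's inequality with exponents $8/7,16,16$ gives
$$|\mathbb E[H\Psi_t]|\le C\tau_G\,e^{-2kt}\,\zeta_t^{7/8}. \tag{6}$$

*Step 3: the label density along the flow.* Take $H=1$ in (5) and (6). Then $|\frac d{dt}\zeta_t^{1/8}|\le C\tau_Ge^{-2kt}$, so for all $t$,
$$\zeta_t^{1/8}\le\zeta^{1/8}+C\tau_G. \tag{7}$$

*Step 4: integration.* Now let $1\le\ell<k$. Since $\mathbb EH=0$ and $\varphi_{v_t}$ is uniformly Lipschitz,
$$|\mathbb E[H\Phi_t]|\le C\|U_t\|_2\le Ce^{-kt}.$$
Because $\ell<k$, the boundary term of (5) at infinity vanishes. Integrate (5), apply (6) and (7), and take the supremum over $H$:
$$\|J_\ell\Phi\|_2\le C\tau_G\,(\zeta^{1/8}+\tau_G)^7 .$$
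Hölder's inequality and (F1) also give the direct bound $\|J_\ell\Phi\|_2\le C\|\Phi\|_{8/7}\le C\zeta^{7/8}$.

Use the first bound when $\tau_G\le\zeta^{1/8}$ and the second otherwise. In both cases $\|J_\ell\Phi\|_2\le C\tau_G\zeta^{3/4}$. Therefore $\Lambda_\ell(G)\le C\tau_G^2\int\zeta^{1/2}dy\le C\tau_G^2$, by (4). ∎

### A.3. Proof of Theorem 4.1

Let $\Lambda_\ell=\mathbb E\Lambda_\ell(G)$ and $\psi(\rho)=\sum_{\ell\ge1}\Lambda_\ell\rho^\ell$. Use the null law $\mathbb P_0$ from part (b), which is defined for every teacher. The likelihood ratio of one sample is $\mathcal L_{\boldsymbol\mu}=\Phi(\mathbf X\boldsymbol\mu)/\zeta(y)$. For $\rho=\langle\boldsymbol\mu,\boldsymbol\mu'\rangle\in(-1,1)$, (F2) gives
$$\mathbb E_0\mathcal L_{\boldsymbol\mu}\mathcal L_{\boldsymbol\mu'}=1+\psi(\rho).$$
Lemmas A.2 and A.3 give $\Lambda_1\le C\tau^2$ and
$$\psi(\rho)\le\Lambda_1\rho+C\tau^2\rho^2+C|\rho|^k(1-|\rho|)^{-q-1}. \tag{8}$$

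**Lemma A.4.** *Let $\Omega$ be a subset of the sphere of measure at least $e^{-t}$, where $1\le t\le d/16$. The average $\mathcal L_\Omega$ of $\mathcal L_{\boldsymbol\mu}$ over $\Omega$ satisfies $\mathbb E_0(\mathcal L_\Omega-1)^2\le Ct^{k/2}/N_\tau$.*

*Proof.* By Tonelli's theorem, the left side is the mean of $\psi(\rho)$ over $\Omega\times\Omega$. For a fixed unit $\mathbf u$ and $1\le j\le k$, Jensen's inequality and (F6) give
$$\mathbb E_\Omega|\langle\mathbf u,\boldsymbol\mu\rangle|^j\le\big(e^t\,\mathbb E|\langle\mathbf u,\boldsymbol\mu\rangle|^{jt}\big)^{1/t}\le C(t/d)^{j/2}.$$
In particular, $\mathbb E_{\Omega\times\Omega}\,\rho=\|\mathbb E_\Omega\boldsymbol\mu\|^2\le Ct/d$. The first two terms of (8) therefore contribute at most $C\tau^2t/d$.

The third term contributes at most $C(t/d)^{k/2}$ on $|\rho|\le1/2$. On $|\rho|>1/2$, the density bound in (F6) limits it to
$$Ce^t\sqrt d\,(3/4)^{d/2}\le Ce^{t-d/8}\le Cd^{-k/2}.\qquad∎$$

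**Part (a).** Put $t=\log(Qd^k)$. Since $N\ge1$ and $N_\tau\le d^{k/2}$, the hypothesis with small $c$ implies $t\le d/16$.

Fix a query $\phi$, with means $\bar\phi_{\boldsymbol\mu}$ and $\bar\phi_0$, and let $\delta_{\boldsymbol\mu}=|\bar\phi_{\boldsymbol\mu}-\bar\phi_0|$. If $\bar\phi_0$ is an invalid answer for $\boldsymbol\mu$, then
$$\mathrm{Var}_0\phi\le\bar\phi_0(1-\bar\phi_0)\le\bar\phi_{\boldsymbol\mu}(1-\bar\phi_{\boldsymbol\mu})+\delta_{\boldsymbol\mu}<2N\delta_{\boldsymbol\mu}^2 .$$
Let $\Omega$ be the set of such $\boldsymbol\mu$ with a given sign of $\bar\phi_{\boldsymbol\mu}-\bar\phi_0$, and suppose its measure is at least $e^{-t}$. By Cauchy–Schwarz,
$$\sqrt{\mathrm{Var}_0\phi/(2N)}<\mathbb E_\Omega\delta_{\boldsymbol\mu}\le\sqrt{\mathbb E_0(\mathcal L_\Omega-1)^2\ \mathrm{Var}_0\phi}.$$
Lemma A.4 then gives $1/(2N)<Ct^{k/2}/N_\tau$, which contradicts the hypothesis for small $c$. So $\bar\phi_0$ is valid outside a set of measure at most $2e^{-t}$.

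Answer $\bar\phi_0$ whenever it is valid, and answer exactly otherwise. Condition on the learner's randomness, and apply a union bound to the queries it makes when all answers are null answers. Outside a set of $\boldsymbol\mu$ of measure $2Qe^{-t}=2d^{-k}$, it outputs one fixed representation. Lemma A.1 completes the proof.

**Part (b).** Average the likelihood ratio of $N$ samples over $\boldsymbol\mu$, and project it onto degree at most $D$ in the node features. By (F2), the projection has squared norm $\sum_{j\le D}a_j\mathbb E\rho^j$, where $a_j\ge0$ is the coefficient of $\rho^j$ in $(1+\psi(\rho))^N$. By (F6) and (8), this is at most
$$\big(1+\psi(\sqrt{D/d})\big)^N\le\exp(CND^{k/2}/N_\tau).$$
Subtract the constant component, which equals one, and apply Cauchy–Schwarz. ∎

### A.4. From Gradients to the Graph

Assume (3) and write $\mathbf P=\mathbf P_G$. Since the entries of $\mathbf R$ lie in $[0,1]$, we have $c_k^2S\le V\le S$.

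**Lemma A.5.** *We have $\tau_G^2\le C_qc_k^{-4}\nu_G$. If $g=h_k$, then also $\tau_G^2\ge c\,\nu_G$.*

*Proof.* Let $f_j=\sum_a\mathbf p_a^{\otimes j}$, so that $F_{G,j}=c_jI_j(f_j)/\sqrt{j!V}$. By (F3), $\tau_G^2$ is at most $C_qV^{-2}$ times the sum of the quantities
$$\|f_i\otimes_rf_j\|^2=\sum_{a,b,a',b'}(R_{ab}R_{a'b'})^r\,R_{aa'}^{\,i-r}\,R_{bb'}^{\,j-r}.$$
Here $i\le j$ are degrees occurring in $g$, $1\le r\le i$, and $2r<i+j$.

Suppose $r<i$. Put $x=R_{ab}R_{a'b'}$ and $x'=R_{aa'}R_{bb'}$, both in $[0,1]$. The summand is at most
$$x^r(x')^{i-r}\le xx'\max(x,x')^{k-2}\le x^{k-1}x'+x(x')^{k-1}.$$
Each of the last two terms sums to $\operatorname{tr}[(\mathbf R\mathbf R^{\circ(k-1)})^2]$.

Suppose $r=i<j$. The sum equals $(\mathbf R^{\circ i}\mathbf 1)^\top\mathbf R^{\circ(j-i)}(\mathbf R^{\circ i}\mathbf 1)$. Since $i\ge k$ and $j-i\ge m$, it is at most $\mathbf s^\top\mathbf R^{\circ m}\mathbf s$. This proves the upper bound.

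For $g=h_k$, the terms of (F3) are orthogonal, and we keep only $r=k-1$. Its kernel is the symmetric matrix $\mathbf P^\top\mathbf R^{\circ(k-1)}\mathbf P$, whose squared norm is $\operatorname{tr}[(\mathbf R\mathbf R^{\circ(k-1)})^2]$. ∎

Averaging over $G$ proves Theorem 4.2(a). Every $F_G$ has mean zero and variance one, so $\kappa=\mathbb E_G[\mathbb EF_G^4-3]$. Lemma A.5 and (F4) then prove Theorem 4.2(d).

The next lemma shows that the squared label carries as much low-degree signal as Lemma A.3 allows. Define
$$\mathbf a_G=\mathbb E[F_G^2\,\mathbf z],\qquad\mathbf B_G=\mathbb E[F_G^2\,(\mathbf z\mathbf z^\top-\mathbf I)].$$

**Lemma A.6.** *We have $\|\mathbf a_G\|,\|\mathbf B_G\|_F\le C_q$. Under assumption (4), $\|\mathbf a_G\|^2+\|\mathbf B_G\|_F^2\ge c\,\nu_G$.*

*Proof.* The first claim follows from Bessel's inequality and $\|F_G^2\|_2\le C_q$.

Gaussian integration by parts gives $\mathbf a_G=\mathbb E\nabla(F_G^2)$ and $\mathbf B_G=\mathbb E\nabla^2(F_G^2)$. Using $h_j'=\sqrt j\,h_{j-1}$ and (F2),

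$$\begin{aligned}
\tfrac V2\,\mathbf a_G&=\sum_j\sqrt{j+1}\,c_jc_{j+1}\,\mathbf P^\top\mathbf R^{\circ j}\mathbf 1,\\
\tfrac V2\,\mathbf B_G&=\sum_jj\,c_j^2\,\mathbf P^\top\mathbf R^{\circ(j-1)}\mathbf P+\sum_j\sqrt{(j+1)(j+2)}\,c_jc_{j+2}\,\mathbf P^\top\operatorname{diag}(\mathbf R^{\circ j}\mathbf 1)\mathbf P.
\end{aligned}\tag{9}$$

Under assumption (4), every term is entrywise nonnegative, so we may keep only $j=k$. Apart from their coefficients, the three remaining terms have squared norms
$$\mathbf s^\top\mathbf R\mathbf s,\qquad\operatorname{tr}[(\mathbf R\mathbf R^{\circ(k-1)})^2],\qquad\mathbf s^\top\mathbf R^{\circ2}\mathbf s.$$
Those that appear in $\nu_G$ have positive coefficients, and $V\le S$. ∎

### A.5. The Algorithms

**Lemma A.7.** *Let $\mathbf M$ be a random symmetric $d\times d$ matrix whose entries, given $G$, are polynomials of degree at most $2q+2$ in $(\mathbf X,\eta)$. Suppose $\mathbb E[\langle\mathbf A,\mathbf M\rangle^2\mid G]\le v_G\|\mathbf A\|_F^2$ for all $\mathbf A$, where $v_G\le b^2$. The mean $\bar{\mathbf M}$ of $N\le d^k$ independent copies satisfies*
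$$\mathbb E\|\bar{\mathbf M}-\mathbb E\mathbf M\|\le C\sqrt{\frac{d\log d\ \mathbb Ev_G}N}+\frac{Cbd\log^{q+2}d}N .$$

*Proof.* For unit $\mathbf u$, $\mathbb E\|\mathbf M\mathbf u\|^2=\sum_i\mathbb E(\mathbf e_i^\top\mathbf M\mathbf u)^2\le d\,\mathbb Ev_G$. This bounds the variance term in (F5).

By (F1), applied given $G$, the $L^r$ norm of $\|\mathbf M\|_F$ is at most $bd\,r^{q+1}$. Take $r=\log d$. The maximum over $N$ copies costs a factor $N^{1/r}\le e^k$, which bounds the second term. ∎

**Proof of Theorem 4.2(b).** Use three independent batches of $N=\lceil N^*\log^{q+3}d\rceil$ graphs. We construct three candidate directions and show that one has $|\langle\hat{\boldsymbol\mu},\boldsymbol\mu\rangle|=1-o(1)$ with probability $1-o(1)$.

We use the following consequence of the Rayleigh quotient. If $\|\bar{\mathbf M}-\lambda\boldsymbol\mu\boldsymbol\mu^\top\|\le\epsilon\lambda$ with $\lambda>0$, then the top eigenvector of $\bar{\mathbf M}$ has squared overlap at least $1-2\epsilon$ with $\boldsymbol\mu$.

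*Case $N^*=d\,n_{\rm eff}$.* Compute $\mathbf a_G$ and $\mathbf B_G$ from (9), and average
$$\mathbf u=y^2\,\mathbf X^\top\mathbf a_G,\qquad\mathbf M=y^2\big(\mathbf X^\top\mathbf B_G\mathbf X-\operatorname{tr}(\mathbf B_G)\mathbf I\big).$$
Put $\beta_1=\mathbb E\|\mathbf a_G\|^2$ and $\beta_2=\mathbb E\|\mathbf B_G\|_F^2$. Given $G$, the part of $\mathbf X$ orthogonal to $\boldsymbol\mu$ is independent of $(\mathbf X\boldsymbol\mu,y)$. Hence $\mathbb E\mathbf u=\beta_1\boldsymbol\mu$ and $\mathbb E\mathbf M=\beta_2\boldsymbol\mu\boldsymbol\mu^\top$. By Lemma A.6, one of $\beta_1,\beta_2$ is at least $c/n_{\rm eff}$.

If it is $\beta_1$, Cauchy–Schwarz and (F1) give $\mathbb E\|\mathbf u\|^2\le Cd\beta_1$. The average of $\mathbf u$ has relative mean squared error at most $Cd/(N\beta_1)=o(1)$, and we normalize it.

If it is $\beta_2$, note that $\langle\mathbf A,\mathbf X^\top\mathbf B_G\mathbf X\rangle$ has variance at most $2\|\mathbf A\|_F^2\|\mathbf B_G\|_F^2$, given $G$. Lemma A.7 applies with $v_G=C\|\mathbf B_G\|_F^2$ and $b=C$. It gives error $o(\beta_2)$, and we take the top eigenvector.

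*Case $N^*=d^{k/2}$.* Let $\mathbf h_k(\mathbf x)$ be the symmetric Hermite tensor, characterized by $\langle\mathbf h_k(\mathbf x),\mathbf u^{\otimes k}\rangle=h_k(\langle\mathbf x,\mathbf u\rangle)$ for unit $\mathbf u$. Put
$$\mathbf H=S^{-1/2}\sum_a\mathbf h_k(\mathbf X^\top\mathbf p_a),\qquad\mathbf T=y\,\mathbf H.$$
Given $G$, (F2) yields $\mathbb E\langle\mathbf H,\mathbf u^{\otimes k}\rangle\langle\mathbf H,\mathbf v^{\otimes k}\rangle=\langle\mathbf u,\mathbf v\rangle^k$. Tensor powers span the symmetric tensors, so $\mathbf H$ is isotropic on that space. By (F1) and (F2), for every tensor $\mathbf A$,
$$\mathbb E[\langle\mathbf A,\mathbf T\rangle^2\mid G]\le C\|\mathbf A\|_F^2,\qquad\mathbb E\mathbf T=\lambda\boldsymbol\mu^{\otimes k},\qquad\lambda=c_k\,\mathbb E\sqrt{S/V}\in[c_k,1].$$

For even $k$, contract $\mathbf T$ with $\mathbf I^{\otimes(k-2)/2}$. The resulting matrix has mean $\lambda\boldsymbol\mu\boldsymbol\mu^\top$. Lemma A.7 with $v_G=b^2=Cd^{(k-2)/2}$ gives error $o(1)$.

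For odd $k$, contract $\mathbf T$ with $\mathbf I^{\otimes(k-1)/2}$ and average over the first batch. This vector has mean $\lambda\boldsymbol\mu$ and variance $Cd^{(k-1)/2}/N=o(d^{-1/2})$ or less in every direction. By Markov's inequality, its normalization $\mathbf v$ satisfies $\langle\mathbf v,\boldsymbol\mu\rangle\ge cd^{-1/4}$ with probability $1-o(1)$.

On the second batch, contract $\mathbf T$ with $\mathbf v\otimes\mathbf I^{\otimes(k-3)/2}$. The mean is $\lambda\langle\mathbf v,\boldsymbol\mu\rangle\boldsymbol\mu\boldsymbol\mu^\top$. Lemma A.7 with $v_G=b^2=Cd^{(k-3)/2}$ gives error $o(d^{-1/4})$. For either parity, the top eigenvector succeeds.

*Selection.* Compute all three candidates and both signs of each. On the third batch, estimate $\mathbb E[yf_{\mathbf u}]=\theta(\langle\mathbf u,\boldsymbol\mu\rangle)$ for these six vectors and keep the best. The summands have bounded variance, so the winner has $\theta=1-o(1)$ with probability $1-o(1)$. Equation (3) gives the claimed KTA. For fixed $q$, every step takes time polynomial in the input size. ∎

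**Proof of Theorem 4.2(c).** Take a net of the sphere of size $e^{O_\epsilon(d)}$, fine enough that some point has $\theta\ge1-\epsilon/6$. Estimate each $\mathbb E[yf_{\mathbf u}]$ by the median of $O_\epsilon(d)$ means of $O(\epsilon^{-2})$ samples. Chebyshev's inequality, Hoeffding's inequality and a union bound make all estimates accurate to $\epsilon/6$ with probability $1-e^{-d}$. The maximizer has $\theta\ge1-\epsilon/2$, and equation (3) applies. ∎

**Proof of Remark 4.4.** Almost surely $m=1$. For unnormalized coefficients $\mathbf c$, put
$$\Pi(\mathbf c)=\mathbb E_G\big[(V/S)^2(\|\mathbf a_G\|^2+\|\mathbf B_G\|_F^2)\big].$$
By (9), this is a nonnegative quartic polynomial, and it is at least $1/n_{\rm eff}$ on $[1,2]^{q-k+1}$. Its Gaussian mean is therefore at least $c/n_{\rm eff}$.

For such a polynomial, the inequality of Carbery & Wright (2001) states that $\Pr(\Pi\le t\,\mathbb E\Pi)\le Ct^{1/4}$. So with probability at least $1-\delta$, we have $\Pi\ge c_\delta/n_{\rm eff}$, $\|\mathbf c\|\le C_\delta$ and $|c_k|\ge c_\delta$.

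Since $V\le\|\mathbf c\|^2S$, it follows that $\beta_1+\beta_2\ge c'_\delta/n_{\rm eff}$. This was the only use of assumption (4). The other constants depend on $g$ only through $q$ and a lower bound on the normalized $c_k$. ∎

### A.6. Graph Families

**Corollary 5.1.** Each row of $\mathbf R$ has $O(1)$ nonzero entries. The numerator of (2) is thus $O(n_G)$, while $S\ge n_G$. Together with $\nu_G\ge1/n_G$, this gives $\nu_G\asymp1/n_G$. ∎

**Corollary 5.2.** By Chernoff bounds, with probability at least $1-n^{-2}$, all degrees are of order $np$ and every pair of nodes has order $np^2$ common neighbors. Then $\mathbf R^{\circ j}\asymp\mathbf I+p^j\mathbf 1\mathbf 1^\top$ entrywise for $1\le j\le k$.

The numerator and denominator of (2) are sums of nonnegative monomials, so we may substitute these matrices. Using $np^2\ge1$,
$$\nu_G\asymp\frac{n-1+(1+np)^2(1+np^{k-1})^2}{n^2(1+np^k)^2}\asymp\Big(\frac{p+np^k}{1+np^k}\Big)^2\asymp\min\{1,\,p+np^k\}^2 .$$
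The exceptional event adds at most $2n^{-2}$ to $\mathbb E\nu_G$, which is negligible. ∎

**Corollary 5.3.** Let $\mathbf W$ be the lazy walk and $v=L^{r/2}$. Then $R_{ab}=(\mathbf W^{2L})_{ab}/(\mathbf W^{2L})_{aa}$. The standard heat kernel estimate (Delmotte, 1999) gives $(\mathbf W^{2L})_{ab}\asymp1/v$ whenever $a$ and $b$ are within distance $\sqrt L$.

Hence the rows of $\mathbf R$ sum to order $v$, and $R_{ab}\ge c$ within that distance. It follows that $S\asymp nv$, and that both terms of the numerator of (2) are at most $Cnv^3$. Quadruples within distance $\sqrt L/2$ of their first node contribute at least $cnv^3$ to the trace. Therefore $\nu_G\asymp v/n$. ∎
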